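# Size of Strong Functional Representations and Applications to Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, in the worst case over finite-alphabet pairs $(X,Y)$, how much larger the random variable $Z$ in a functional representation $Y=g(X,Z)$ must become when $H(Y|Z)$ is also required to be small, as in the strong functional representation lemma (SFRL) of Li and El Gamal. We give an additive noise channel that has a representation with $N$ values, but needs $N(\log^*N-O(1))$ values to satisfy the SFRL. Conversely, whenever an $N$-valued representation exists, $N\log^*N$ values bring $H(Y|Z)$ within a constant of its minimum. With $cN$ values, for fixed $c\ge1$ and $k=\lfloor c\rfloor$, the worst-case loss in $H(Y|Z)$ is $(k+1-c+o(1))\log^{(k)}N$, where $\log^{(k)}$ is the $k$-fold logarithm. If instead $H(Z)$ must be within $\delta\ge2$ bits of its minimum, and this minimum is at most $h$, the worst-case loss is $\log\log(h/\delta+2)$ up to an additive constant. We also show that, with private randomness at the encoder, $\log|\mathcal Y|$ bits of common randomness suffice for one-shot exact channel simulation within 13 bits of the optimal expected length. In the worst case this amount is necessary up to an additive constant.

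## I. Introduction

A *functional representation* of a pair $(X,Y)$ is a random variable $Z$, independent of $X$, such that $Y=g(X,Z)$ for some function $g$. The strong functional representation lemma (SFRL) of Li and El Gamal [1] bounds the *excess functional information*
$$\Psi(X\to Y)=\inf_Z I(X;Z|Y)=\inf_Z H(Y|Z)-I(X;Y),$$
where the infimum is over all representations. It states that some representation satisfies
$$I(X;Z|Y)\le\log(I(X;Y)+1)+4,\tag{1}$$
and that for finite alphabets one can take $|\mathcal Z|\le|\mathcal X|(|\mathcal Y|-1)+2$. In channel simulation, $Z$ is the common randomness and $H(Y|Z)$ is the communication cost, so one would like both to be small.

These two goals can conflict. For example, let $X\sim\mathrm{Bern}(1/2)$ and $Y=X\oplus V$, with $V\sim\mathrm{Bern}(1/3)$ independent of $X$. The smallest representation is $Z_1=V$, and $H(Y|Z_1)=1$. If $Z_2$ selects uniformly among the maps "output 0", "output 1" and "copy $X$", then $H(Y|Z_2)=1/3$, at the price of one more value. For almost every channel the price of (1) is also at most one value, since counting dimensions shows that every representation needs $|\mathcal X|(|\mathcal Y|-1)+1$ values (cf. [8]). A structured channel, however, can have a far smaller representation. Can a small representation always be made strong at little cost in cardinality or entropy?

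In this paper, we show that it cannot, and we find the worst-case cost. Let $N_{\min}$ and $H_{\min}$ be the least cardinality and the least entropy of a representation of a finite-alphabet pair. Call $I(X;Z|Y)-\Psi(X\to Y)$ the *loss* of $Z$. We exhibit pairs for which (1) forces
$$|\mathcal Z|\ge N_{\min}\big(\log^*N_{\min}-O(1)\big),$$
and show that $N_{\min}\log^*N_{\min}$ values always suffice for a bounded loss. In the worst case, each additional $N_{\min}$ values replace the loss by roughly its logarithm. For entropy, we exhibit pairs with $I(X;Y)\le2$ and arbitrarily large $H_{\min}$ for which (1) forces $H(Z)$ to exceed $H_{\min}$ by a fixed fraction. We then show that for every pair and every $\delta\ge2$, one representation satisfies both
$$H(Z)\le H_{\min}+\delta,\qquad I(X;Z|Y)\le\Psi(X\to Y)+\log\log(H_{\min}/\delta+2)+26,$$
and that only the constant can be improved. The same construction reduces the common randomness in the channel simulation scheme of [1] to $|\mathcal Y|$ values, if the encoder may randomize and send a constant number of additional bits.

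The SFRL strengthens results of Harsha *et al.* [2] and Braverman and Garg [3]. Without a constraint on the size of $Z$, it is now well understood. In [4], Li found the optimal constant in (1) for large $I(X;Y)$. Hill *et al.* [5] and Flamich *et al.* [6] showed that the lower bound on $\Psi$ in [1] is tight within $\log e$ bits. Coban, Shkel and Telatar [7] characterized the pairs with $\Psi=0$. The problem of computing $H_{\min}$ is known as minimum entropy coupling [8], [9]. It was approximated within 2 bits by Li [10] and within about 1.22 bits by Compton *et al.* [11]. Each of these two lines of work optimizes one of the two quantities. To our knowledge, their one-shot tradeoff has not been determined before.

For memoryless channels with private randomness, the first-order tradeoff between communication and common randomness was studied by Cuff [12] and, under exact simulation, by Yu and Tan [13]. The terms considered here are not visible at that order.

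The closest precursor of our construction is due to Brody *et al.* [14], who used matchings between messages and uniform public random strings to remove private coins from protocols. Our matching rule is that of uniform probing in hashing [15]. We also use the binary expansions of Knuth and Yao [16]; a related geometric splitting appears in [10]. Tradeoffs involving $\log^{(k)}$ are known for a different resource, the number of rounds of communication, e.g., see [17].

In Section II we state the main results and introduce the construction behind the upper bounds, whose proofs are completed in the Appendix. Section III treats channel simulation. Section IV constructs the two examples and proves the lower bounds.

### Notation

Logarithms are base 2, $[a:b]=[a,b]\cap\mathbb Z$ and $[a]=[1:a]$. We write $\log^{(k)}$ for the $k$-fold logarithm, and $\log^*t$ for the least $k\ge0$ with $\log^{(k)}t\le1$. Unless stated otherwise, $X$ and $Y$ have finite alphabets and every symbol has positive probability. Merging the values of $Z$ that induce the same map $g(\cdot,z)$ preserves $H(Y|Z)$, so it suffices to consider discrete $Z$. We abbreviate $\Psi(X\to Y)$ to $\Psi$.

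We use two maximum entropy bounds. A nonnegative integer random variable $A$ with mean at most $\mu$ satisfies
$$H(A)\le(\mu+1)\log(\mu+1)-\mu\log\mu\le\log(e(\mu+1)).\tag{2}$$
In particular, $H(A)<3$ if $\mu=2$. A positive integer random variable $B$ satisfies [1, App. B]
$$H(B)\le\mathsf E[\log B]+\log(\mathsf E[\log B]+1)+1.\tag{3}$$

## II. Size of Strong Functional Representations

Our first result concerns cardinality. Let $\Gamma(N,c)$ be the supremum, over all pairs with $N_{\min}\le N$, of the least loss of a representation with at most $cN$ values.

**Theorem 1** (Cardinality). *Let $N\ge2$.*

1. *For every $\epsilon\in(0,1/2]$ there is a pair with $N_{\min}=N$ and $I(X;Y)\le\epsilon^2$ for which every representation satisfies*
$$|\mathcal Z|\ge N\big(\log^*N-\log^*(H(Y|Z)+1)-c_\epsilon\big),$$
*where $c_\epsilon$ depends only on $\epsilon$.*
2. *Every pair with $N_{\min}\le N$ has a representation with $|\mathcal Z|\le N\log^*N$ and loss at most $20$.*
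3. *For fixed real $c\ge1$ and $k=\lfloor c\rfloor$, as $N\to\infty$,*
$$\Gamma(N,c)=(k+1-c+o(1))\log^{(k)}N.$$

Thus the cardinality bound in the SFRL cannot be replaced by a constant multiple of $N_{\min}$, even if the right side of (1) is replaced by an arbitrary finite nondecreasing function of $I(X;Y)$. Our second result concerns entropy.

**Theorem 2** (Entropy). *Let $\delta\ge2$.*

1. *For every $h\ge0$ there is a pair with $H_{\min}\le h$ for which every representation with $H(Z)\le H_{\min}+\delta$ has loss at least $\log\log(h/\delta+2)-24$.*
2. *Every pair has a representation with $H(Z)\le H_{\min}+\delta$ and loss at most $\log\log(H_{\min}/\delta+2)+26$.*
3. *For every $t\ge0$ there are $\eta>0$ and pairs with $I(X;Y)\le2$ and arbitrarily large $H_{\min}$ for which $I(X;Z|Y)\le t$ implies $H(Z)\ge(1+\eta)H_{\min}$.*

The lower bounds are proved in Section IV. The upper bounds use the fact that equally likely values of $Z$ can be exchanged, separately for each $x$, without changing the channel.

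**Definition 1** (Ranked functional representation). Let $Z$ be independent of $X$ with $H(Z)<\infty$. Let $T=p_Z(Z)$ and $\mathcal Z_t=\{z:p_Z(z)=t\}$. Fix nonnegative integer *counts* $m(x,y,t)$ such that
$$\sum_y m(x,y,t)=|\mathcal Z_t|,\qquad\sum_t t\,m(x,y,t)=p(y|x).$$
For each $(y,t)$, fix a *list*, that is, an ordering of $\mathcal Z_t$. For each $(x,t)$, the outputs $y$ take turns in a fixed order, and $y$ takes the first $m(x,y,t)$ values on its list that are still free. Set $g(x,z)=y$ if $y$ takes $z$.

Any representation supplies counts, and $p(y,t|x)=t\,m(x,y,t)$ regardless of the lists. The lists do not depend on $x$, so an output tends to receive the same values for different inputs.

**Example 1.** In the binary example above, split the value $V=0$ into two equal parts, so that $Z$ is uniform on $[3]$. The counts are 2 for $y=x$ and 1 for $y\ne x$. If output 0 goes first with the list $(1,2,3)$, it takes $\{1,2\}$ when $x=0$ and $\{1\}$ when $x=1$. This gives $Z_2$.

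In the next proposition, $Y$ may have a countable alphabet as long as $H(Y)<\infty$.

**Proposition 1.** *Fix $Z$ and the counts, and let $\nu=\nu(X,Y,T)$ satisfy $\nu\ge p(Y,T|X)$. There are lists for which*
$$I(X;Z|Y)\le H(T,\nu\,|\,Y)+\mathsf E\Big[\log\frac{\nu}{p(Y|X)}\Big]+5.$$

*Proof.* Choose the lists independently and uniformly at random. Let $R$ be the position of $Z$ on the list of $(Y,T)$. Let $Q=\lfloor\nu/T\rfloor\ge m(X,Y,T)$ and $B=\lceil R/Q\rceil$.

Fix $(x,t)$, and write $d=|\mathcal Z_t|$ and $m_y=m(x,y,t)$. At the turn of $y$, the set of free values has a deterministic size $f_y$ and is independent of the list of $y$. The $i$th free value on this list therefore has expected position $i(d+1)/(f_y+1)$. Hence, for $m_y\ge1$,
$$\mathsf E[R\,|\,x,y,t]=\frac{m_y+1}{2}\cdot\frac{d+1}{f_y+1}\le\frac{m_yd}{f_y},\qquad \mathsf E[B\,|\,x,y,t]\le1+\frac d{f_y}.$$
The intervals $((f_y-m_y)/d,\,f_y/d]$ partition $(0,1]$. So for every decreasing $\varphi$,
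$$\sum_y\frac{m_y}{d}\,\varphi\Big(\frac{f_y}{d}\Big)\le\int_0^1\varphi(u)\,du.\tag{4}$$
By Jensen's inequality, $\mathsf E[\log B]\le\int_0^1\log(1+1/u)\,du=2$. Fix lists for which $\mathsf E[\log B]\le2$. Then $H(B)<5$ by (3).

Given $(Y,T,\nu,B)$, at most $Q$ values of $Z$ are possible, so
$$H(Z|Y)\le H(T,\nu|Y)+5+\mathsf E[\log(\nu/T)].$$
Subtracting $H(Z|X,Y)=\mathsf E[\log(p(Y|X)/T)]$ completes the proof. ∎

To compare this bound with $\Psi$, let $S=\lceil-\log p(Y|X)\rceil$.

**Proposition 2.** $H(S|Y)\le\Psi+3$.

*Proof.* Let $\phi_y(t)=\mathsf P\{p(y|X)\ge t\}$. Proposition 1 of [1] states that
$$\Psi\ge-\sum_y\int_0^1\phi_y(t)\log\phi_y(t)\,dt-I(X;Y).$$
Following the interpretation of this bound in [4], let $\Theta$ be uniform on $(0,p(Y|X))$ given $(X,Y)$. The joint density of $(Y,\Theta)$ is $\phi_y(t)$, and the differential entropy of $\Theta$ given $(X,Y)$ is $-H(Y|X)$. The right side thus equals $I(X;\Theta|Y)$, which is at least $H(S|Y)-H(S|\Theta)$.

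The nonnegative integer $\lceil-\log\Theta\rceil-S$ is at least $j$ with probability at most $2^{1-j}$. Its mean is at most 2, so $H(S|\Theta)<3$ by (2). ∎

Take $\nu=2^{1-S}$, which lies between $p(Y|X)$ and $2p(Y|X)$. The two propositions show that any representation of finite entropy can be replaced by one with the same distribution of $Z$ and
$$I(X;Z|Y)\le\Psi+H(T)+9.\tag{5}$$

*Sketch of the proof of the upper bounds.* For Theorem 1, we split each value of a smallest representation by cutting the binary expansion of its probability into blocks. A block that starts after digit $n$ has relative probability about $2^{-n}$, so it can be almost $2^n$ digits long while adding little to $H(T)$. Hence about $\log^*N$ blocks suffice in (5).

For Theorem 2, all probabilities of $Z$ are powers of two. Then (5) alone gives a loss of about $\log H_{\min}$. We reduce it by spreading each output over a window of values of $T$, so that only the order of magnitude of the width of the window depends on $x$. The complete proofs are in Appendices A and B.

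## III. One-shot Channel Simulation

Alice and Bob share a random variable $W$ independent of $X$. Alice observes $X$ and sends a description $M$, prefix-free given $W$, from which Bob generates $Y$ exactly according to $p(y|x)$. Both may use private randomness. Let $\bar R$ be the expected length of $M$. Collecting all the randomness into $Z$ shows that $\bar R\ge I(X;Y)+\Psi$.

The scheme in [1] uses $|\mathcal X|(|\mathcal Y|-1)+2$ values of $W$. The earlier scheme in [2] limits the common randomness at the cost of a term in $\bar R$ that is doubly logarithmic in the alphabet sizes. We remove the dependence on $|\mathcal X|$ at a constant cost.

**Theorem 3.** *For every integer $d\ge1$ there is a scheme with $W$ uniform on $[d]$ and*
$$\bar R\le I(X;Y)+\Psi+\mathsf E\Big[\log\Big(1+\frac1{d\,p(Y|X)}\Big)\Big]+12.$$
*In particular, $d=|\mathcal Y|$ gives $\bar R\le I(X;Y)+\Psi+13$. Conversely, for every even $n$ there is a pair with $|\mathcal Y|=n$ and $I(X;Y)+\Psi\le2$ for which every scheme satisfies $H(W)\ge\log n-\bar R$.*

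*Proof.* We use a fractional version of Definition 1. Give each $w\in[d]$ capacity 1, and give each $y$ an independent uniformly random list of $[d]$. For each $x$, the outputs take turns. Output $y$ collects free capacity along its list until it has $m_y=d\,p(y|x)$. Let $p(y|x,w)$ be the amount it takes from $w$.

Let $f_y$ be the total free capacity at the turn of $y$, where $m_y>0$. Cut the list of $y$ into consecutive segments, each ending as soon as its free capacity reaches $m_y$. A segment holds less than $m_y+1$, so there are at least $q=\lfloor f_y/(m_y+1)\rfloor$ complete segments. Permuting the first $q$ segments is a bijection on lists, so these segments have equal expected lengths. The position $R$ of $W$ on the list of $Y$ lies in the first segment, and hence
$$\mathsf E[R\,|\,x,y]\le\frac d{\max\{q,1\}}\le\frac{2(m_y+1)d}{f_y}.$$
Let $Q=\lceil d\,2^{1-S}\rceil$ and $B=\lceil R/Q\rceil$. Then $(m_Y+1)/2\le Q\le2(m_Y+1)$. By (4), some lists give
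$$\mathsf E[\log B]\le\int_0^1\log(1+4/u)\,du<3.7,$$
and hence $H(B)<7$. Given $(Y,S,B)$, at most $Q$ values of $W$ are possible. By Proposition 2,
$$H(W|Y)\le\Psi+11+\mathsf E[\log(1+d\,p(Y|X))].$$
Alice draws $Y$ from $p(y|X,W)$ and sends it using a Huffman code for $p(y|W)$. The first claim follows from $\bar R\le H(Y|W)+1=H(Y)+H(W|Y)-\log d+1$. The second follows from Jensen's inequality and $\mathsf E[1/p(Y|X)]\le|\mathcal Y|$.

The converse is a common information argument [18]; see [2] for separations of this kind. Let $X$ be a uniformly random subset of $[n]$ of size $n/2$, and let $Y$ be uniform on $X$. Rejection sampling gives $I(X;Y)+\Psi\le2$.

We may assume that $W$ is discrete. Let $U=(W,M)$, and let $\mathcal B_u$ be the support of $Y$ given $U=u$. Since $X-U-Y$ is a Markov chain, $\mathcal B_U\subseteq X$. A fixed set $\mathcal B$ is contained in $X$ with probability at most $2^{-|\mathcal B|}$. Therefore
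$$H(W)+\bar R\ge I(X;U)+I(Y;U|X)\ge\mathsf E|\mathcal B_U|+\log\frac n2-\mathsf E[\log|\mathcal B_U|]\ge\log n.\qquad∎$$

## IV. Lower Bounds on $|\mathcal Z|$ and $H(Z)$

### A. Cardinality

Fix $\epsilon\in(0,1/2]$. Let $X$ be uniform on $[0:N-1]$ and $Y=(X+V)\bmod N$, where $V$ is independent of $X$ with the ramp-shaped pmf
$$p_V(v)=\frac1N\Big(1+\epsilon\,\frac{2v+1-N}{N}\Big),\qquad v\in[0:N-1].$$
Since $V$ is a representation and has full support, $N_{\min}=N$. Bounding relative entropy by the $\chi^2$ divergence gives $I(X;Y)\le\log(1+\epsilon^2/3)\le\epsilon^2$. Hence $I(X;Y)+\Psi\le5$ by (1). For each $y$, the $N$ numbers $Np(y|x)$ are at least $1-\epsilon$ and are spaced $2\epsilon/N$ apart.

Consider any representation with finite $\mathcal Z$. Let $w_z=Np_Z(z)$, and define
$$\mathcal A_{xy}=\{z:g(x,z)=y\},\qquad\kappa(x,y)=|\mathcal A_{xy}|,\qquad C(x,y)=\sum_{z\in\mathcal A_{xy}}w_z\log\frac1{p(y|z)}.$$
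The weights $w_z$ in $\mathcal A_{xy}$ sum to $Np(y|x)$, and in particular $\kappa\ge1$. Write $\mathsf P_0$ and $\mathsf E_0$ for probability and expectation under the uniform distribution on pairs $(x,y)$. Then
$$\mathsf E_0[\kappa]=|\mathcal Z|/N,\qquad\mathsf E_0[C]=H(Y|Z).\tag{6}$$

The next proposition says that $\kappa$ and $C$ are rarely both small. The idea is that values of $Z$ that are likely given $y$ are too few to form $N$ different sums, while unlikely values must have small weight if $C$ is small.

**Proposition 3.** *There is a constant $a_\epsilon$ such that for every representation with finite $\mathcal Z$, every $k\ge1$ and every $u$ with $2\le u\le\log^{(k)}N$,*
$$\mathsf P_0\big\{\kappa\le k,\ C+1<(1-\epsilon)^2u\big\}\le a_\epsilon\,u\,2^{-\epsilon u}.$$

*Proof.* Let $u_1=u$, $u_{j+1}=2^{u_j}$ and $\tau_j=(1-\epsilon)u_j/j$. Then $u_{k+1}\le N$. Also $u_{j+1}\ge2u_j$, so $\tau_j$ is nondecreasing.

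Fix $y$, and consider an $x$ for which the event holds. List $\mathcal A_{xy}$ as $z_1,\dots,z_\kappa$ in decreasing order of $p(z|y)$, and write $w_l=w_{z_l}$. Let $j$ be the largest index with
$$p(z_j|y)\ge2^{-\tau_j-j},$$
and let $j=0$ if there is none.

Since $Y$ is uniform, $p(z|y)=w_z\,p(y|z)$. For $l>j$ we therefore have
$$w_l\log\frac1{p(y|z_l)}\ge w_l\tau_l-w_l\log\frac{2^{-l}}{w_l}\ge w_l\tau_{j+1}-2^{-l},$$
where we used $\log t\le t$. All terms of $C$ are nonnegative, so
$$\sum_{l>j}w_l\le\frac{C+1}{\tau_{j+1}}<\frac{(1-\epsilon)(j+1)u}{u_{j+1}}.\tag{7}$$
For $j=0$ this says that $Np(y|x)<1-\epsilon$, which is false. Hence $j\in[k]$.

We now count the inputs $x$ with a given $j$. At most $2^{\tau_j+j}$ values $z$ satisfy $p(z|y)\ge2^{-\tau_j-j}$, and $z_1,\dots,z_j$ are among them. So $w_1+\dots+w_j$ belongs to a set of at most
$$2^{j(\tau_j+j)}=2^{j^2}u_{j+1}^{1-\epsilon}$$
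numbers, and this set does not depend on $x$. By (7), $Np(y|x)$ lies in an interval of length $(j+1)u/u_{j+1}$ starting at one of these numbers. Because the numbers $Np(y|x)$ are $2\epsilon/N$ apart and $u_{j+1}\le N$, the fraction of such inputs is at most
$$2^{j^2}u_{j+1}^{1-\epsilon}\Big(\frac1N+\frac{(j+1)u}{2\epsilon u_{j+1}}\Big)\le\frac{(j+1)u}{\epsilon}\,2^{j^2-\epsilon u_j}.$$
Finally, $u_j\ge2^{j-1}u\ge u+2^j-2$. Summing over $j$ proves the claim with
$$a_\epsilon=\frac1\epsilon\sum_{j\ge1}(j+1)2^{j^2-\epsilon(2^j-2)}<\infty.\qquad∎$$

*Proof of Theorem 1, part 1.* Let $h=H(Y|Z)+1$, $t_0=1$ and $t_{i+1}=2^{t_i}$. For $i\ge1$, put $k=\log^*N-1-i$. If $k\ge1$, then $2\le t_i\le\log^{(k)}N$. Proposition 3, (6) and Markov's inequality give
$$\mathsf P_0\{\kappa\le\log^*N-1-i\}\le a_\epsilon t_i2^{-\epsilon t_i}+\frac{4h}{t_i}\le\frac{a'_\epsilon h}{t_i}$$
for a constant $a'_\epsilon$. If $k<1$, this probability is zero. For $i>\log^*h$ we have $t_i\ge2^{i-\log^*h}h$. Therefore
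$$\log^*N-1-\mathsf E_0[\kappa]\le\sum_{i\ge1}\min\{1,a'_\epsilon h/t_i\}\le\log^*h+a'_\epsilon.$$
The result follows from (6), with $c_\epsilon=a'_\epsilon+1$. ∎

*Proof of the lower bound in Theorem 1, part 3.* Let $|\mathcal Z|\le cN$ and $u=\log^{(k)}N$. The loss is at least $H(Y|Z)-5$, so we may assume that $H(Y|Z)\le u$. All $o(1)$ terms below are uniform over such representations.

First, $\mathsf P_0\{\kappa\le k-1\}=o(1)$. This is trivial for $k=1$. For $k\ge2$, it follows from Proposition 3 with parameters $(k-1,2^u)$ and Markov's inequality. Next,
$$c\ge\mathsf E_0[\kappa]\ge k+1-\mathsf P_0\{\kappa\le k\}-(k-1)\mathsf P_0\{\kappa\le k-1\},$$
so $\mathsf P_0\{\kappa\le k\}\ge k+1-c-o(1)$. Proposition 3 with parameters $(k,u)$ now gives
$$H(Y|Z)+1=\mathsf E_0[C+1]\ge(1-\epsilon)^2(k+1-c-o(1))\,u.$$
Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Remark 1.** This channel also shows that Theorem 2 needs some slack in entropy. Here $H_{\min}=H(V)=H(Y|X)$. If $H(Z)=H_{\min}$, then $H(Z|X,Y)=0$, so each $\mathcal A_{xy}$ is a single value whose probability identifies $V$. Hence $H(Y|Z)=\log N$. We do not determine the tradeoff for $0<\delta<2$.

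### B. Entropy

In the second example, $Y$ is a random string that has been shortened on a scale selected by $X$. Fix integers $b,r\ge2$ and $\lambda\ge1$, and let $m=rb2^r$. Let $J$, $A$ and $K$ be independent and uniform on $[0:r-1]$, $[0:b-1]$ and $[m:2m-1]$, respectively. Define
$$X=(J,A),\qquad D=\big(\lfloor K/2^J\rfloor-A\big)\bmod b,\qquad L=K-2^JD.$$
Let $Z_0$ be a uniformly random binary string of length $\lambda K$, and let $Y$ consist of its first $\lambda L$ bits.

We show that in any representation of nearly minimum entropy, $p_Z(Z)$ and the length of $Y$ together reveal the scale $J$ most of the time.

**Proposition 4.** *This pair satisfies $I(X;Y)\le\log(3b/2)$, $\Psi\le3$ and $\lambda\le H_{\min}\le3\lambda m$. Every representation with $H(Z)\le H_{\min}+\lambda$ satisfies*
$$I(X;Z|Y)\ge(1-1/b)\log r-17.$$

*Proof.* Write $\bar k=\mathsf E[K]$. Since $Z_0$ is a representation and $L\ge1$,
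$$\lambda\le H(Y|X)\le H_{\min}\le\log m+\lambda\bar k\le3\lambda m.\tag{8}$$
Given $x$, at most $b$ values of $K$ lead to the same $L$, so
$$p(Y|X)\le(b/m)\,2^{-\lambda L}.\tag{9}$$
As $0\le K-L<m/r$, the variable $L$ takes at most $3m/2$ values. Hence $\sum_y\max_xp(y|x)\le3b/2$, which implies $I(X;Y)\le\log(3b/2)$.

Rejection sampling with a proposal proportional to $\max_xp(y|x)$ uses at most $3b/2$ trials on average. By (2), $I(X;Y)+\Psi\le\log(3eb/2)$. On the other hand,
$$\lfloor L/2^J\rfloor\equiv A\pmod b,\tag{10}$$
so $I(X;Y)\ge I(A;L|J)=\log b$. Thus $\Psi\le3$.

Note that $D$ is uniform and independent of $(J,K)$. For $m\le\ell<2m-m/r$, it follows that $\mathsf P\{L=\ell\,|\,J=j\}=1/m$ for every $j$. Consequently,
$$H(J|Y)=H(J|L)\ge(1-1/r)\log r.\tag{11}$$

Now let $Z$ be a representation with $H(Z)\le H_{\min}+\lambda$. Define
$$K'=\frac1\lambda\log\frac{b}{m\,p_Z(Z)},\qquad G=K'-L.$$
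Then $K'$ is independent of $X$, and $G$ is a function of $(Y,Z)$. Since $p_Z(Z)\le p(Y|X)$, (9) gives $G\ge0$. By (8), $\mathsf E[K']\le\bar k+1+\log b\le\bar k+b$. Hence
$$\mathsf E[G\,|\,J=j]\le b+2^j(b-1)/2\le2b2^j,$$
and for every real $s\ge0$,
$$\mathsf P\{G>2^sb2^J\}\le2\cdot2^{-s}.\tag{12}$$

We next bound the lower tail of $G$. Given $J=0$, we have $K'\ge L$, and $L$ is distributed as $K-D$. Since $K'$ is independent of $J$, it follows that $K'+b$ stochastically dominates $K$. We can therefore generate, from $K'$ and fresh randomness, a variable $\tilde K$ that is uniform on $[m:2m-1]$ and satisfies $\tilde K\le K'+b$. The pair $(K',\tilde K)$ is independent of $X$, and
$$\mathsf E|K'-\tilde K|\le b+\mathsf E[K'+b-\tilde K]\le3b.$$

Fix $x=(j,a)$. By (10), $L$ lies in a set made of runs of $2^j$ integers that repeat with period $b2^j$. This period divides $m$. If $G<t$ and $|K'-\tilde K|\le v$, then $L-v\le\tilde K\le L+t+v$, which confines $\tilde K$ to at most $2^j+t+2v$ integers per period. Therefore
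$$\mathsf P\{G<t\,|\,X=x\}\le\frac1b+\frac{t+2v}{b2^j}+\frac{3b}{v}.$$
Take $t=2^{-s}b2^j$ and $v=b2^{j/2}$, and average over $x$. Since $5\sum_{j\ge0}2^{-j/2}<18$,
$$\mathsf P\{G<2^{-s}b2^J\}\le\frac1b+2^{-s}+\frac{18}r.\tag{13}$$

Let $\hat J=\log(G/b)$, with $\hat J=-\infty$ if $G=0$. The numbers $\frac14\max\{2^{-|j-\hat J|},1/r\}$, $j\in[0:r-1]$, sum to at most 1. Using them as a coding distribution for $J$, and integrating (12) and (13) over $s\in[0,\log r]$, we obtain
$$H(J|Y,Z)\le2+\mathsf E\big[\min\{|J-\hat J|,\log r\}\big]\le2+\Big(\frac1b+\frac{18}r\Big)\log r+3\log e.$$
The claim follows from $I(X;Z|Y)\ge H(J|Y)-H(J|Y,Z)$, (11) and $(\log r)/r<0.54$. ∎

*Proof of Theorem 2, parts 1 and 3.* In part 1, the bound is negative if $h<384\delta$, and a constant pair suffices. Otherwise take
$$\lambda=\lceil\delta\rceil,\qquad b=r=\Big\lfloor\frac13\log\frac h{6\delta}\Big\rfloor\ge2.$$
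Then $m\le8^r$, so $H_{\min}\le6\delta8^r\le h$. By Proposition 4, the loss is at least $\log r-21$. Since $h/\delta+2\le8^{r+2}$, we have $\log\log(h/\delta+2)\le\log(6r)<\log r+3$.

For part 3, take $b=2$ and fix $r$ with $\frac12\log r-17>t$. Then $I(X;Z|Y)\le t$ implies
$$H(Z)>H_{\min}+\lambda\ge\Big(1+\frac1{3m}\Big)H_{\min}.$$
Here $m$ does not depend on $\lambda$, and $H_{\min}\ge\lambda$ can be made arbitrarily large. ∎

## Appendix

### A. Proof of the Upper Bounds in Theorem 1

Splitting the values of a representation by independent randomness gives another representation. By (5), it suffices to find a splitting with few values and small $H(T)$. For $1\le k\le\log^*N$, let
$$\beta_k=\lceil\max\{\log^{(k)}N,2\}\rceil+2.$$

**Proposition 5.** *Let $(q_1,\dots,q_N)$ be a pmf and $s\ge0$ an integer. Let the depths $k_1,\dots,k_N\in[\log^*N]$ take at most two distinct values. The pmf can be split into at most $\sum_ik_i+2^{-s}N$ pieces such that*
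$$H(T)\le\sum_iq_i\beta_{k_i}+\log(s+1)+7.$$

*Proof.* For a depth $k$, let $n_1=\beta_k$ and $n_{j+1}=2^{n_j-j}$. Let $u_1=\max\{\log^{(k)}N,2\}$ and $u_{j+1}=2^{u_j}$. By induction $n_j\ge u_j+j+1$, because this inequality implies $n_{j+1}\ge2u_{j+1}\ge u_{j+1}+j+2$. In particular, the $n_j$ are integers, $n_k\ge\log N$, and $n_j\ge8$ for $j\ge2$.

From each $q_i$, remove as many pieces of probability $2^s/N$ as possible, and give these pieces the index 0. There are at most $2^{-s}N$ of them in total. Write the remainder as $v_i/N$, and let $\sigma_i\in[0:s]$ be the least nonnegative integer with $v_i<2^{\sigma_i}$. Then $2^{\sigma_i}\le1+2v_i$, so $\sum_i2^{\sigma_i}\le3N$.

Split the remainder using the sequence $n_j$ for depth $k_i$. For $1\le j<k_i$, piece $j$ is the largest multiple of $2^{\sigma_i-n_j}/N$ that fits in what is left. Piece $k_i$ is the rest. Discard pieces of probability zero. For $j\ge1$, piece $j+1$ has probability at most
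$$\frac{2^{\sigma_i-n_j}}N=\frac{2^{\sigma_i-j}}{N\,n_{j+1}}.\tag{14}$$

The probability of a piece is determined by the following data.

- Its index $j$. By (14), the mean index is at most $1+\frac38\sum_{j\ge1}j2^{-j}<2$, so the index has entropy less than 3.
- If $j\ge1$, the numbers $k_i$ and $\sigma_i$. These cost at most $1+\log(s+1)$ bits.
- If $1\le j<k_i$, the multiplier of $2^{\sigma_i-n_j}/N$, and if $j=k_i$, the label $i$. Either costs at most $n_j$ bits. Pieces with $j=1$ contribute at most $\sum_iq_i\beta_{k_i}$ to the expected cost. By (14), the others contribute at most 3.

Adding these costs proves the proposition. ∎

*Proof of Theorem 1, part 2.* If $N=2$, the given representation has $I(X;Z|Y)\le1$. If $N\ge3$, take $s=0$ and $k_i=\log^*N-1$ for all $i$, so that $\beta_{k_i}=4$. There are at most $N\log^*N$ pieces, and $H(T)\le11$. By (5), the loss is at most 20. ∎

*Proof of the upper bound in Theorem 1, part 3.* For $c=1$, use $I(X;Z|Y)\le H(Z)\le\log N$. Otherwise let $N$ be large, and put $u=\log^{(k)}N$, $s=\lceil u\rceil$ and $N_0=\lceil2^{-s}N\rceil=o(N)$.

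If $c>k$, assign depth $k+1$ to the $\lfloor(c-k)N\rfloor-N_0$ most likely values, and depth $k$ to the rest. The rest have total probability at most $k+1-c+o(1)$, and $\beta_{k+1}=o(u)$.

If $c=k\ge2$, assign depth $k-1$ to the $N_0$ least likely values, and depth $k$ to the rest. The former contribute at most $(2^{-u}+1/N)(2^u+3)=O(1)$ to $\sum_iq_i\beta_{k_i}$.

In both cases there are at most $cN$ pieces, and $H(T)\le(k+1-c+o(1))u$. Apply (5). ∎

### B. Proof of the Upper Bound in Theorem 2

*The distribution of $Z$.* For a pmf $q$, let
$$F_q(\ell)=2^{-\ell}\sum_z\lfloor2^\ell q(z)\rfloor\quad(\ell\ge0),\qquad F_q(\ell)=0\quad(\ell<0).$$
This is a distribution function on the integers, and the bound of Knuth and Yao [16] states that its mean is at most $H(q)+2$. Indeed, $1-F_q(\ell)\le\sum_z\min\{q(z),2^{-\ell}\}$, and $\sum_{\ell\ge0}\min\{t,2^{-\ell}\}\le t\log(1/t)+2t$ for $0<t\le1$.

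Let $F_x=F_{p(\cdot|x)}$ and $F=\min_xF_x$. If $q$ is the pmf of any representation, then $F_x\ge F_q$ for all $x$, because the floor function is superadditive. So $F$ has mean at most $H_{\min}+2$.

Let $\Delta=\lfloor\delta\rfloor-2$ and $\bar F(k)=F(k-\Delta)$. Since $\bar F(k)$ is a multiple of $2^{-k}$, the interval $E_k=[\bar F(k-1),\bar F(k))$ can be cut into *slots* of length $2^{-k}$, which we say have level $k$. Let $Z$ be the slot containing a uniform point of $[0,1)$, and let $K$ be its level. Then $T=2^{-K}$ and
$$H(Z)=\mathsf E[K]\le H_{\min}+2+\Delta\le H_{\min}+\delta.\tag{15}$$

*Splitting the output.* Let $Y'=(Y,L)$, where $p(y,\ell|x)=2^{-\ell}$ if $2^{-\ell}$ occurs in the binary expansion of $p(y|x)$, and $p(y,\ell|x)=0$ otherwise. We use the terminating expansion when there is one. Given $X=x$, the variable $L$ has distribution function $F_x$.

We have $L\ge S$ and $\mathsf P\{L-S\ge j\}\le2^{1-j}$, so $H(L-S)<3$. By Proposition 2, every representation of $(X,Y')$ satisfies
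$$I(X;Z|Y)\le H(L|Y)+I(X;Z|Y')\le\Psi+6+I(X;Z|Y').\tag{16}$$

*The counts.* Fix $x$, and set $a_{-1}=a_0=0$ and $\ell_{-1}=-1$. For $i=0,1,\dots$, as long as $a_i<1$, define $\ell_i$ by $a_i\in E_{\ell_i}$ and let $a_{i+1}=F_x(\ell_i)$. Since $a_{i+1}\ge\bar F(\ell_i+\Delta)>a_i$,
$$\ell_0\ge\Delta,\qquad\ell_{i+1}\ge\ell_i+\Delta+1.\tag{17}$$
The intervals $\mathcal I_i=[a_i,a_{i+1})$ therefore partition $[0,1)$. Each $a_i$ is a multiple of $2^{-\ell_i}$, so $\mathcal I_i$ is a union of slots of level at least $\ell_i$. Let $s_i=a_{i+1}-a_i$, with $s_{-1}=0$. The outputs $(y,\ell)$ with $\ell_{i-1}<\ell\le\ell_i$ have total probability $s_i$ given $x$. We call them *batch $i$*, and divide the slots of $\mathcal I_i$ among them as follows.

Let $\alpha_k$ be the length of $E_k\cap\mathcal I_i$, and let $r_k=\sum_{k'\ge k}\alpha_{k'}$. Process the levels $k=\ell_i,\ell_i+1,\dots$ in order, while $r_k>0$. Before level $k$, the unassigned probabilities of the outputs in the batch are multiples of $2^{-k}$ and sum to $r_k$. Assign to level $k$ a fraction $\alpha_k/r_k$ of each, rounded up or down to a multiple of $2^{-k}$ so that the total is $\alpha_k$. This is possible because $\alpha_k$ is a multiple of $2^{-k}$, and rounding up never exceeds the unassigned probability.

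Since $r_k\to0$, this defines counts as in Definition 1. They satisfy
$$p(k\,|\,x,y,\ell)\le\frac{\alpha_k}{r_k}+2^{\ell-k}.\tag{18}$$

*The choice of $\nu$.* For an output $(y,\ell)$ in batch $i$, we have $a_{i-1}\le\bar F(\ell-1)\le a_i$. Let
$$A=\lfloor-\log(s_{i-1}+s_i)\rfloor\ge0.$$
Then $\mathcal I_i$ is contained in the window $\mathcal W=[\bar F(\ell-1),\bar F(\ell-1)+2^{-A})$, which depends only on $(\ell,A)$. Writing $|\cdot|$ for length, define
$$\mu(k|\ell,A)=2^{A-1}|E_k\cap\mathcal W|+2^{\ell-k-2}\,\mathbf 1\{k\ge\ell\}.$$
Its sum over $k$ is at most 1.

Let $J=\lceil\log(2^{-A}/r_K)\rceil\ge0$. Both $A$ and $J$ are functions of $(X,Y',K)$. By (18), $p(K|X,Y')\le2^{J+2}\mu(K|L,A)$. We may thus apply Proposition 1 to $(X,Y')$ with $\nu=2^{-L+J+2}\mu(K|L,A)$. Now
$$H(T,\nu|Y')\le H(A)+H(J)+\mathsf E[-\log\mu(K|L,A)],$$
and the last term is finite because $-\log\mu(K|L,A)\le K+2$. Hence there are lists for which
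$$I(X;Z|Y')\le H(A)+H(J)+\mathsf E[J]+7.\tag{19}$$

*Bounding the terms.* Let $\Xi$ be the index of the batch of $Y'$. Given $X=x$, it has pmf $(s_i)$. By Jensen's inequality,
$$\mathsf E\Big[\log\frac{2^{-A}}{s_\Xi}\,\Big|\,x\Big]\le\log\sum_i2(s_{i-1}+s_i)\le2.$$
As in (4), $\mathsf E[\log(s_\Xi/r_K)]\le\int_0^1\log(1/u)\,du=\log e$. Therefore $\mathsf E[J]\le3+\log e<4.45$, and $H(J)<3.9$ by (2).

By (17), $K\ge\Delta+(\Delta+1)\Xi$. Using (15) and $\Delta+1\ge\max\{1,\delta/3\}$, we get $\mathsf E[\Xi]\le3H_{\min}/\delta+2$. Since $A\le-\log s_\Xi$,
$$1+\mathsf E[A]\le1+H(\Xi|X)\le\log\big(6e(H_{\min}/\delta+1)\big)\le5.03\log(H_{\min}/\delta+2).$$
Another application of (2) gives $H(A)\le\log\log(H_{\min}/\delta+2)+3.8$. Substituting into (19) and (16) yields
$$I(X;Z|Y)\le\Psi+\log\log(H_{\min}/\delta+2)+26.\qquad∎$$
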